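# Bayes' Theorem for Rescaled Classes of Priors

Claude

*Autonomous unpublished manuscript*

Multiplying each prior in a class by its own constant leaves the posteriors unchanged, but it changes the Wasserman–Kadane bound on posterior probabilities. We determine when the constants can be chosen to make the bound sharp for all events and all bounded likelihoods. We assume that the parameter space has a finite partition in which no three cells together have upper probability 1. The constants then exist if and only if the likelihood outside an event never reverses which of two likelihoods inside it gives the larger upper posterior probability. If such reversals have size $\delta$ on the log-odds scale, the worst-case error of the best rescaled bound lies between $\delta/2$ and $8\sqrt\delta+28\delta$, and the square root cannot be improved. The Choquet integral form of the bound can be made sharp if and only if similarly ordered likelihoods share extremal sequences of priors.

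*AMS subject classifications.* Primary 62F15; secondary 62F35.

*Key words and phrases.* Choquet capacities, density ratio classes, robust Bayesian inference, posterior odds.

## 1. Introduction

Two closed formulas for the upper posterior probability of an event are standard in robust Bayesian inference. The first is due to Wasserman and Kadane (1990), following Walley (1981) and Wasserman (1990). It is a bound built from the upper expectation of the likelihood on the event and its lower expectation off the event. Among weakly compact classes closed with respect to majorization, it is sharp precisely when the upper probability is 2-alternating. The second, due to DeRobertis and Hartigan (1981), is exact for the class of all measures between two given measures. It has the same shape, but it is computed from unnormalized priors.

Wasserman and Kadane observe that a single update can destroy their closure hypothesis. Yet the updated class still obeys an exact formula of the same shape, provided its members are left unnormalized. Sharpness therefore depends on the total masses given to the priors, which Bayes' theorem itself ignores. For which classes can the masses be chosen to make the bound sharp, and how close can one come otherwise? To our knowledge this has not been asked. Later extensions, such as Chrisman (1995) for repeated conditioning and Caprio, Sale, Hüllermeier and Lee (2023) for sets of likelihoods, obtain exact formulas from the 2-alternating property. Our answer requires no such property, and no convexity or compactness.

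The results and their proofs are in Section 2. Section 3 gives further classes with exact formulas, along with examples that show the limits of the theorems. Related characterizations are discussed in Section 4.

## 2. Main results

Let $\mathscr P$ be a nonempty set of probability measures on a measurable space $(\Theta,\mathscr B)$, with upper and lower probabilities $\overline P,\underline P$ and upper and lower expectations $\overline E,\underline E$. Let $\mathscr X$ denote the bounded, nonnegative, measurable functions. We regard each of them as a possible likelihood. Write $P(f)=\int f\,dP$ and $f_A=fI_A$.

An event is *null* if its upper probability is 0. We identify functions that agree off a null event, so $f\neq0$ means $\overline E(f)>0$. We write $f\perp g$ if $fg=0$.

For $f\ne0$, put
$$r(f,g)=\inf\{P(g)/P(f):\ P\in\mathscr P,\ P(f)>0\}.$$
This is nonincreasing in $f$, and it is positive if $\underline E(g)>0$. Since it is an infimum of linear functions of $g$, we have $r(f,g+\varepsilon h)\downarrow r(f,g)$ as $\varepsilon\downarrow0$, for $h\in\mathscr X$. Whenever we consider an event $A$ and a likelihood $L$, we assume $L_A\neq0$. The upper posterior probability of $A$ is then
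$$\overline P_L(A)=\frac1{1+r(L_A,L_{A^c})}.\tag{1}$$

A *rescaling* of $\mathscr P$ is a set $\mathscr M$ of measures, with total masses bounded away from 0 and $\infty$, whose normalizations form $\mathscr P$. Put $\overline M(f)=\sup_{q\in\mathscr M}q(f)$ and $\underline M(f)=\inf_{q\in\mathscr M}q(f)$, and define the Choquet integrals
$$\overline C(f)=\int_0^\infty\overline M(f>t)\,dt,\qquad\underline C(f)=\int_0^\infty\underline M(f>t)\,dt.$$
Since $\underline C\le\underline M\le\overline M\le\overline C$, every rescaling gives
$$\overline P_L(A)\le\frac{\overline M(L_A)}{\overline M(L_A)+\underline M(L_{A^c})}\le\frac{\overline C(L_A)}{\overline C(L_A)+\underline C(L_{A^c})}.\tag{2}$$
The bounds of Wasserman and Kadane are the case $\mathscr M=\mathscr P$.

Let $\gamma(\mathscr M)$ be the least $\gamma\ge1$ such that $r(f,g)\overline M(f)\le\gamma\underline M(g)$ whenever $0\ne f\perp g$, or $\infty$ if there is none. This is the worst factor by which the first bound overstates the upper posterior odds. We call $\mathscr M$ *exact* if $\gamma(\mathscr M)=1$. We call it *Choquet exact* if both inequalities in (2) are equalities for all $A$ and $L$.

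We say that $\mathscr P$ has a *reversal* if, for some event $A$, there are $f,f'\neq0$ vanishing off $A$ and $g,g'$ vanishing on $A$ such that
$$\overline P_{f+g}(A)<\overline P_{f'+g}(A)\quad\text{and}\quad\overline P_{f+g'}(A)>\overline P_{f'+g'}(A).$$
A single prior has no reversal. To measure reversals, let $\kappa\ge1$ be the least constant such that
$$r(f,g)\,r(f',g')\le\kappa\,r(f,g')\,r(f',g)\tag{3}$$
whenever $f,f'\ne0$ and $f+f'\perp g+g'$, or $\infty$ if there is none. Put $\delta=\log\kappa$. Changing the likelihood on $A$ shifts the upper posterior log odds of $A$, and $\delta$ is the most by which that shift can depend on the likelihood off $A$.

We use one nondegeneracy condition.

**(H)** *There is a finite measurable partition $H_1,\dots,H_N$ of $\Theta$ such that every union of at most three cells has upper probability less than 1.*

This holds if there are four disjoint events of positive lower probability. It also holds for $\varepsilon$-contamination and total variation neighbourhoods of a nonatomic prior, for every $\varepsilon<1$. We may take the cells to be nonnull.

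**THEOREM 1.** *Assume* (H).

(a) *$\mathscr P$ has an exact rescaling if and only if it has no reversal.*

(b) *Every rescaling satisfies $\log\gamma(\mathscr M)\ge\delta/2$. If $\delta<\infty$, some rescaling satisfies*
$$\log\gamma(\mathscr M)\le8\sqrt\delta+28\delta.$$

(c) *There are classes satisfying* (H), *with $\delta>0$ arbitrarily small, for which every rescaling satisfies $\log\gamma(\mathscr M)\ge\frac12\sqrt\delta$.*

The second theorem treats the Choquet bound. Call $A$ *admissible* if $0<\overline P(A)<1$, and call a likelihood *positive* if it is bounded away from 0. A sequence of priors is *extremal* for $(A,L)$ if its posterior probabilities of $A$ tend to $\overline P_L(A)$. Functions $L,L'$ are *similarly ordered* if $(L(\theta)-L(\theta'))(L'(\theta)-L'(\theta'))\ge0$ for all $\theta,\theta'$. We call $\mathscr P$ *ordinal* if, for each admissible $A$, any two positive, similarly ordered likelihoods have a common extremal sequence.

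A *Choquet class* is a class of probabilities whose upper expectation is the Choquet integral of its upper probability. Integrating $I_A+I_B$ shows that this upper probability is 2-alternating.

**THEOREM 2.** *Assume* (H).

(a) *$\mathscr P$ has a Choquet exact rescaling if and only if it is ordinal.*

(b) *Any two positive likelihoods have a common extremal sequence, for each admissible $A$, if and only if there are finite measures $\mu\le\nu$ such that, for all $A$ and $L$,*
$$\overline P_L(A)=\frac{\nu(L_A)}{\nu(L_A)+\mu(L_{A^c})}.$$

(c) *Suppose also that there are events of positive lower probability and arbitrarily small upper probability. Then $\mathscr P$ is ordinal if and only if it results from conditioning on $\Theta$ a Choquet class on $\Theta\cup\{*\}$ that gives $\Theta$ positive lower probability.*

The proofs rest on three lemmas, in which (H) holds, $\kappa<\infty$ and $\lambda=\kappa^4$. Let
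$$\mathscr F=\{f\neq0:\underline P(f=0)>0\},\qquad\mathscr G=\{g:\overline P(g=0)>0\}.$$
Call $e\ne0$ *elementary* if it vanishes off one cell. Elementary functions belong to $\mathscr F$, and each $g\in\mathscr G$ has an elementary $e\perp g$.

**LEMMA 1.** *There are positively homogeneous maps $U:\mathscr F\to(0,\infty)$ and $V:\mathscr G\to[0,\infty)$ such that*
$$V(g)\le r(f,g)U(f)\le\lambda V(g)\qquad\text{for }f\in\mathscr F,\ f\perp g.\tag{4}$$

**PROOF.** Let $e_0=I_{H_1}$. For an elementary $e$ carried by $H_i$, put $u(e)=r(e_0,h)/r(e,h)$, where $h$ is the indicator of $(H_1\cup H_i)^c$. By (H), $0<u(e)<\infty$.

Let $e'$ be elementary and carried by $H_j$, and let $h'$ be the indicator of $(H_1\cup H_i\cup H_j)^c$. Two applications of (3) give
$$u(e)r(e,h')\le\kappa\,r(e_0,h')\le\kappa^2u(e')r(e',h').$$
If $g\perp e+e'$, then also $r(e,g)r(e',h')\le\kappa\,r(e,h')r(e',g)$. Since $r(e',h')>0$ by (H), we obtain $u(e)r(e,g)\le\kappa^3u(e')r(e',g)$. Define $V(g)$ as the infimum of $u(e)r(e,g)$ over elementary $e\perp g$. For each such $e$,
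$$V(g)\le u(e)r(e,g)\le\kappa^3V(g).$$

Now let $f\in\mathscr F$, and choose $i$ with $e=f_{H_i}\ne0$. For $g,g'\perp f$,
$$V(g')r(f,g)\le u(e)r(e,g')r(f,g)\le\kappa\,u(e)r(e,g)r(f,g')\le\lambda V(g)r(f,g').\tag{5}$$
Let $U(f)$ be the supremum of $V(g')/r(f,g')$ over $g'\perp f$ with $r(f,g')>0$. For $g^*=I_{\{f=0\}}$, both $r(f,g^*)$ and $V(g^*)$ are positive. Hence $U(f)>0$, while (5) gives $U(f)<\infty$ and the second inequality of (4).

The first inequality of (4) holds by definition if $r(f,g)>0$. If $r(f,g)=0$, then (5) gives $V(g)r(f,g^*)\le0$, so $V(g)=0$. Homogeneity follows from the definitions. □

Lemma 1 implies $P(f)V(g)\le U(f)P(g)$ when $f\perp g$. To assign a single mass to $P$, we need such an inequality when $f$ and $g$ overlap. The next lemma lets us transfer the overlap from $g$ to $f$, one piece at a time. Set $U(0)=0$.

**LEMMA 2.** *Let $f\in\mathscr F$, $g\in\mathscr G$, $s\in[0,1]$ and $S\subset T\subset\{f>0\}$, with $sf\ge(1-s)g$ on $T\setminus S$. Suppose either that $S$ is nonnull, or that $S=\varnothing$ and $T$ is a nonnull subset of one cell. Then*
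$$sU(f_S)+(1-s)V(g_{S^c})\le\lambda\,[\,sU(f_T)+(1-s)V(g_{T^c})\,].$$

**PROOF.** In the first case, let $a=f_S$. In the second, let $a$ be elementary with $a\perp g$. In both cases $a\in\mathscr F$, $a\perp g_{S^c}$, and $W=\{a=0\}\setminus T$ has positive lower probability.

For $\varepsilon>0$, put $b=g_{T^c}+\varepsilon I_W$. Then $b\perp a+f_T$ and $\underline E(b)>0$. Choose a multiple $q$ of a prior such that
$$q(a)=U(a),\qquad q(b)\le(1+\varepsilon)r(a,b)U(a).$$
We have $q(f_S)=U(f_S)$ and, by (4), $q(g_{S^c})\ge r(a,g_{S^c})U(a)\ge V(g_{S^c})$. Again by (4),
$$r(f_T,b)q(f_T)\le q(b)\le(1+\varepsilon)\lambda V(b)\le(1+\varepsilon)\lambda\,r(f_T,b)U(f_T).$$
As $r(f_T,b)>0$, this gives $q(f_T)\le(1+\varepsilon)\lambda U(f_T)$.

Integrating the pointwise inequality $sf_S+(1-s)g_{S^c}\le sf_T+(1-s)b$ against $q$ yields
$$sU(f_S)+(1-s)V(g_{S^c})\le(1+\varepsilon)[\,s\lambda U(f_T)+(1-s)r(a,b)U(a)\,].$$
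As $\varepsilon\downarrow0$, the quantity $r(a,b)U(a)$ decreases to $r(a,g_{T^c})U(a)\le\lambda V(g_{T^c})$. □

**LEMMA 3.** *For all $f\in\mathscr F$, $g\in\mathscr G$, $P\in\mathscr P$ and integers $m\ge5$,*
$$P(f)V(g)\le\Lambda_m\,U(f)P(g),\qquad\text{where }\Lambda_m=\lambda^{m+1}\frac m{m-4}.$$

**PROOF.** We may assume $P(f)>0$. If $P(g)=0$, then $r(f_{\{g=0\}},g)=0$, so $V(g)=0$ by (4). By homogeneity we may therefore assume $P(f)=P(g)=1$.

Divide $\{f>0\}$ into the strips on which $(i-1)/m\le g/(f+g)<i/m$, for $i=1,\dots,m$. Let $Z_1,\dots,Z_n$ be the nonnull strips, in order, and let $s_1<\dots<s_n$ be their upper endpoints $i/m$. Put $s_{n+1}=1$, $A_0=\varnothing$ and $A_k=Z_1\cup\dots\cup Z_k$. With $f_k=f_{A_k}$ and $g_k=g_{A_k^c}$, define
$$B_k(s)=sU(f_k)+(1-s)V(g_k),\qquad D_k(s)=sP(f_k)+(1-s)P(g_k).$$
We follow the ratio $B_k(s)/D_k(s)$ as $k$ and $s$ increase in turn.

Lemma 2 gives $B_{k-1}(s_k)\le\lambda B_k(s_k)$ for $k\ge2$. Applying it twice, by way of a nonnull intersection of $Z_1$ with a cell, gives $B_0(s_1)\le\lambda^2B_1(s_1)$.

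For the denominators, note that
$$D_k(s_k)=P\big(\max\{s_kf,(1-s_k)g\}\big)\ge\tfrac12.$$
On $Z_k$ we have $s_kf-(1-s_k)g\le(f+g)/m$. Put $w_k=P((f+g)_{Z_k})$, so that $\sum w_k\le2$. Then
$$D_{k-1}(s_k)\ge D_k(s_k)-w_k/m\ge(1-2w_k/m)D_k(s_k)>0.$$

Finally, for $s\le s'$,
$$B_k(s')D_k(s)-B_k(s)D_k(s')=(s'-s)[\,U(f_k)P(g_k)-V(g_k)P(f_k)\,].$$
This is nonnegative by (4), because $f_k\perp g_k$.

Together these estimates give
$$\frac{B_{k-1}(s_k)}{D_{k-1}(s_k)}\le\frac{\lambda}{1-2w_k/m}\cdot\frac{B_k(s_{k+1})}{D_k(s_{k+1})},$$
with $\lambda^2$ in place of $\lambda$ when $k=1$. The first ratio in this chain is $B_0(s_1)/D_0(s_1)=V(g)$, and the last is $B_n(1)/D_n(1)=U(f)$. Since $n\le m$ and $\prod(1-2w_k/m)\ge1-4/m$, the lemma follows. □

**PROOF OF THEOREM 1.** We start with (b). If $\gamma=\gamma(\mathscr M)$ is finite, then for functions as in (3),
$$r(f,g)r(f',g')\le\gamma^2\,\frac{\underline M(g)\,\underline M(g')}{\overline M(f)\,\overline M(f')}\le\gamma^2\,r(f,g')r(f',g).$$
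Thus $\kappa\le\gamma^2$.

Now let $\kappa<\infty$, and define
$$c(P)=\inf\{U(f)/P(f):f\in\mathscr F,\ P(f)>0\},\qquad\mathscr M=\{c(P)P:P\in\mathscr P\}.$$
Then $\overline M\le U$ on $\mathscr F$, and Lemma 3 gives $\underline M\ge V/\Lambda_m$ on $\mathscr G$ for every $m\geq5$. In particular,
$$0<V(I_{H_1^c})/\Lambda_5\le c(P)\le\sum_iU(I_{H_i}),$$
so $\mathscr M$ is a rescaling. For $f\in\mathscr F$ and $g\perp f$, (4) gives
$$r(f,g)\overline M(f)\le\lambda\Lambda_m\underline M(g).$$
If $0\neq f\notin\mathscr F$ and $g\perp f$, then $\underline E(g)=0$ and so $\underline M(g)=0$. Applying the last display to an elementary $e\le f$ gives $r(f,g)\le r(e,g)=0$. The display therefore holds in this case too, and
$$\log\gamma(\mathscr M)\le4(m+2)\delta+\frac4{m-4}\qquad\text{for every }m\ge5.$$
If $\delta=0$, let $m\to\infty$. Otherwise take $m=4+\lceil\delta^{-1/2}\rceil$. This proves (b).

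By (b), an exact rescaling exists if and only if $\kappa=1$. By (1), a reversal forces $\kappa>1$. Conversely, suppose that $r(f,g)r(f',g')>r(f,g')r(f',g)$. Choose $t$ with
$$r(f',g)/r(f,g)<t<r(f',g')/r(f,g'),$$
where the right side may be infinite. Then $f,tf',g,g'$ form a reversal. This proves (a). Part (c) is proved in Example 5. □

The construction used (3) only in Lemma 1, and there only with $f+f'\in\mathscr F$. It is therefore enough to verify (3) for such pairs, as we do in the next proof.

**PROOF OF THEOREM 2.** Let $\mathscr M$ be exact, let $0\ne f\perp g$ and suppose $\underline E(g)>0$. For $q_n\in\mathscr M$,
$$\frac{q_n(g)}{q_n(f)}\to r(f,g)\quad\Longleftrightarrow\quad q_n(f)\to\overline M(f)\ \text{ and }\ q_n(g)\to\underline M(g).\tag{6}$$
Hence, for admissible $A$, positive likelihoods $L,L'$ have a common extremal sequence if and only if
$$\overline M(L_A+L'_A)=\overline M(L_A)+\overline M(L'_A),\qquad\underline M(L_{A^c}+L'_{A^c})=\underline M(L_{A^c})+\underline M(L'_{A^c}).\tag{7}$$
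For sufficiency, take a sequence that is extremal for $L+L'$.

(a) If $\mathscr M$ is Choquet exact, then $\overline M(f)=\overline C(f)$ and $\underline M(g)=\underline C(g)$ for the pairs in (6). Choquet integrals are additive on similarly ordered functions [see Schmeidler (1986)]. So (7) holds for such likelihoods, and $\mathscr P$ is ordinal.

Conversely, let $\mathscr P$ be ordinal and fix an admissible $A$. Multiplying a likelihood by a constant on $A$ does not change its extremal sequences. By taking the constant large, we see that two positive likelihoods have a common extremal sequence whenever they are similarly ordered on $A$ and on $A^c$ separately.

Write such likelihoods as $f+g$ and $f'+g'$, split along $A$. Passing to the limit along the common sequence gives $r(f,g)r(f',g')\ge r(f,g')r(f',g)$. Apply this to the likelihoods $f+g$ and $I_A+I_{A^c}$, and then to $f+I_{A^c}$ and $I_A+g$. We obtain
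$$r(f,g)\,r(I_A,I_{A^c})=r(f,I_{A^c})\,r(I_A,g).$$
When $\underline E(g)>0$, the function $1/r(f,g)=\sup_PP(f)/P(g)$ is continuous in $f$ for the uniform norm. The identity thus extends to all $f\ne0$ vanishing off $A$. It then extends to all $g$ vanishing on $A$, by using $g+\varepsilon I_{A^c}$ and letting $\varepsilon\downarrow0$. So (3) holds with constant 1 when $f+f'\in\mathscr F$, and an exact rescaling $\mathscr M$ exists.

By (7) and uniform continuity, $\overline M$ is additive on similarly ordered functions vanishing off $A$. A simple function of this kind is a positive combination of indicators of nested sets, so $\overline M=\overline C$ on it. By continuity, $\overline M=\overline C$ on all functions vanishing off $A$. Likewise $\underline M=\underline C$ on functions vanishing on $A$. The bounds in (2) therefore agree for admissible $A$. If $\overline P(A)=1$, both bounds equal 1.

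(b) Suppose that any two positive likelihoods have a common extremal sequence. By (a) there is an exact rescaling. By (7) and continuity, for each admissible $A$, $\overline M$ is additive on functions vanishing off $A$, and $\underline M$ is additive on functions vanishing on $A$. Put
$$\nu(S)=\sum_i\overline M(S\cap H_i),\qquad\mu(S)=\sum_i\underline M(S\cap H_i).$$
Both are finitely additive. A supremum of measures is continuous from below, so $\nu$ is a measure, and hence so is $\mu\le\nu$. Moreover, $\overline M=\nu$ on $\mathscr F$ and $\underline M=\mu$ on $\mathscr G$. This gives the formula for admissible $A$. If $\overline P(A)=1$, then $\mu(L_{A^c})=\underline M(L_{A^c})=0$ and both sides equal 1.

Conversely, the formula excludes reversals, so an exact rescaling exists. For a fixed admissible $A$, comparison with (2) shows that $\overline M(L_A)$ is proportional to $\nu(L_A)$ and that $\underline M(L_{A^c})$ is proportional to $\mu(L_{A^c})$. Hence (7) always holds.

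(c) Given a rescaling with masses at most $K$, extend each $q/K$ to a probability by placing its missing mass at $*$. Every class on $\Theta\cup\{*\}$ that conditions to $\mathscr P$ and gives $\Theta$ positive lower probability has this form.

For bounded $Y\ge0$ on $\Theta\cup\{*\}$, put $y=Y(*)$ and $X=Y-y$ on $\Theta$. The upper expectation of $Y$ is $y+K^{-1}\sup_qq(X)$. Its Choquet integral, split at the level $y$, is $y+K^{-1}[\overline C(X^+)-\underline C(X^-)]$. So the extension is a Choquet class if and only if
$$\sup_{q\in\mathscr M}q(X)=\overline C(X^+)-\underline C(X^-)\qquad\text{for all bounded measurable }X.\tag{8}$$
With $X=L_A-L_{A^c}$, (8) gives a sequence attaining both Choquet integrals in the limit, so it implies Choquet exactness.

Conversely, Choquet exactness and (6) give (8) when $X^+\neq0$ and $\underline E(X^-)>0$. For general $X$ and $\eta>0$, choose events with
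$$0<\overline P(W')<\underline P(W)\le\overline P(W)<\eta.$$
Redefine $X$ as $1$ on $W'$ and $-1$ on $W\setminus W'$. The new function satisfies (8), and each side has changed by $O(\eta)$. Let $\eta\to0$ and apply (a). □

Three consequences are worth recording. First, under (H), the functionals of an exact rescaling are unique up to a common constant, on $\mathscr F$ for $\overline M$ and on $\mathscr G$ for $\underline M$. Indeed, two exact rescalings satisfy $\overline M'(f)/\overline M(f)=\underline M'(g)/\underline M(g)$ for the pairs in (6). Any two elementary functions share such a $g$, and each $f\in\mathscr F$ shares one with an elementary function. Finally, each $g\in\mathscr G$ is disjoint from an elementary function.

Second, exactness survives updating. If $\underline E(L)>0$, the measures $L\,dq$, for $q\in\mathscr M$, form a rescaling of the posterior class whose error factor is at most $\gamma(\mathscr M)$. The same is true of restriction to a sub-$\sigma$-algebra. For conditioning on events, this way of avoiding loss is essentially that of Chrisman (1995).

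Third, an exact rescaling also determines posterior expectations. By the linearization of Lavine (1991), the upper posterior expectation of a bounded $X$ is at most $t$ if and only if $\overline M(L(X-t)^+)\le\underline M(L(t-X)^+)$.

## 3. Examples

**EXAMPLE 1. Separate limits on added and deleted mass.** Fix a prior $P_0$ and two nonempty sets of measures $\mathscr A$ and $\mathscr D$, each closed under restriction to events. Suppose that the masses in $\mathscr A$ are bounded, that $\beta\le P_0$ for $\beta\in\mathscr D$, and that $\sup_{\mathscr D}\beta(\Theta)<1$. Let
$$\mathscr M=\{P_0+\alpha-\beta:\alpha\in\mathscr A,\ \beta\in\mathscr D\}.$$
We may restrict $\alpha$ to $A$ and $\beta$ to $A^c$, and optimize them separately. Hence $\mathscr M$ is an exact rescaling of its normalizations.

For instance, take $\mathscr D=\{0\}$ and $\mathscr A=\{x\,dP_0:x\ge0,\ P_0(x^2)\le\varepsilon^2\}$, with $\varepsilon>0$. Then
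$$\overline P_L(A)=\frac{P_0(L_A)+\varepsilon P_0(L_A^2)^{1/2}}{P_0(L)+\varepsilon P_0(L_A^2)^{1/2}}.$$
If $P_0$ is nonatomic, (7) fails for some similarly ordered likelihoods. This class therefore has an exact rescaling but no Choquet exact one.

**EXAMPLE 2. Contaminations under a unimodal envelope.** In Example 1, let $P_0$ be a normal prior on the line and let $\mathscr D=\{0\}$. Let $\mathscr A$ consist of the measures lying below $\varepsilon S$ for some probability $S$ whose density is symmetric and unimodal about 0. Put $\overline S(f)=\sup_{z>0}(2z)^{-1}\int_{-z}^zf$. Then
$$\overline P_L(A)=\frac{P_0(L_A)+\varepsilon\overline S(L_A)}{P_0(L)+\varepsilon\overline S(L_A)}.$$
Following Example 7 of Wasserman and Kadane, take $A=[-3,-1]\cup[1,2]$ and $B=-A$. Then $\overline S$ equals $\frac12$ on $A$, $B$ and $A\cap B$, and it equals $\frac23$ on $A\cup B$. Since $1-\overline P(A)=P_0(A^c)/(1+\varepsilon\overline S(A))$, it follows that
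$$\overline P(A\cup B)+\overline P(A\cap B)>\overline P(A)+\overline P(B).$$
An exact formula thus does not require a 2-alternating upper probability.

**EXAMPLE 3. Two priors.** On a finite space, write $r_{ij}=r(I_{\{i\}},I_{\{j\}})$. Let $\mathscr P$ consist of $(1,2,2,1)/6$ and $(2,1,1,2)/6$. Then $r_{14}=r_{23}=1$ and $r_{13}=r_{24}=\frac12$, so $\kappa\ge4$. Each prior is at most twice the other, so $\gamma(\mathscr P)\le2$. The lower bound in Theorem 1(b) is therefore attained.

**EXAMPLE 4. Three parameter values.** On a three-point space, either $A$ or $A^c$ has at most one point, so no class has a reversal. An exact rescaling, however, forces
$$r_{12}r_{23}r_{31}=r_{21}r_{32}r_{13}.$$
For the three cyclic shifts of $(1,2,4)/7$, the two sides are $\frac1{64}$ and $\frac18$. Any two points have upper probability $\frac67$. Hence "three" cannot be replaced by "two" in (H).

**EXAMPLE 5. Small reversals that accumulate.** Fix $m\ge2$, and put $\Delta=\pi/(2m)$, $c=\cos\Delta$ and $K=c^{-m}$. Let $\Theta=\{0,\dots,m\}\cup J$, where $J$ consists of four further points.

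A *path* is a sequence $\omega=(i_1,\dots,i_m)$ with $i_k\in\{k-1,k\}$. Given a path, set $\rho_0=1$ and
$$(w_k,\rho_k)=\begin{cases}(\rho_{k-1}\tan\Delta,\ \rho_{k-1}/c),&i_k=k-1,\\(\rho_{k-1}\sin\Delta,\ \rho_{k-1}c),&i_k=k.\end{cases}$$
A measure of type $\omega$ places each mass $w_k$ at some point of $\{i_k,\dots,m\}$, and gives each point of $J$ a mass in $[\rho_m,K]$. Let $\mathscr P$ consist of the normalizations of all these measures. The points of $J$ have positive lower probability, so (H) holds.

We first show that $\kappa\le c^{-4}$. Let $f\neq0$ vanish off $A$ and let $g$ vanish on $A$. Among the measures of type $\omega$, a single one maximizes $q(f)$ and minimizes $q(g)$, since every mass that can be placed in $A$ may be placed there. Call the two extreme values $F(\omega)$ and $G(\omega)$. Then $r(f,g)$ is the minimum of $G/F$ over paths with $F>0$.

If $A$ misses $\{0,\dots,m\}$, then $F$ does not depend on $\omega$. If $m\in A$, then $G=\rho_m\sum_Jg$. In either case $r(f,g)$ is a function of $f$ times a function of $g$.

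Otherwise, let $l<m$ be the largest integer in $A$, and let $r_0(f,g)$ be the minimum over paths with $i_{l+1}=l$. On those paths, $F$ and $\rho_{l+1}$ depend only on $i_1,\dots,i_l$, while $G/\rho_{l+1}$ depends only on $i_{l+2},\dots,i_m$. So $r_0$ is a function of $f$ times a function of $g$. Changing $i_{l+1}$ from $l+1$ to $l$ does not decrease $F$, and it multiplies $G$ by at most $c^{-2}$. Hence $r\le r_0\le c^{-2}r$, which gives $\kappa\le c^{-4}$.

Next we show that every rescaling has $\gamma\ge K$. Let $f(i)=\cos i\Delta$ and $g(i)=\sin i\Delta$ on $\{0,\dots,m\}$, with $f=g=0$ on $J$. For either value of $i_k$, the addition formulas give
$$w_k\big(f(i_k),-g(i_k)\big)=\rho_k(\sin k\Delta,\cos k\Delta)-\rho_{k-1}\big(\sin(k-1)\Delta,\cos(k-1)\Delta\big).$$
Sum over $k$, and note that $f$ decreases while $g$ increases. Every measure of type $\omega$ then satisfies $q(f)\le\rho_m$ and $q(g)\ge1$, with equality when each $w_k$ is placed at $i_k$.

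Let $a,b$ be the indicators of two distinct points of $J$. It follows that $r(f,b)\ge1$ and $r(a,g)\ge1/K$. Any rescaling therefore satisfies
$$\overline M(f)\le\gamma\underline M(b),\qquad\overline M(a)\le\gamma K\underline M(g).$$
The path with every $i_k=k-1$ supplies a measure with $q(f)/q(g)=K$. The path with every $i_k=k$ supplies one with $q(a)/q(b)=K^2$. Thus
$$K^3\le\frac{\overline M(f)}{\underline M(g)}\cdot\frac{\overline M(a)}{\underline M(b)}\le\gamma^2K,$$
and $\gamma\ge K$.

Put $\ell=-\log c$, so that $\ell\ge\Delta^2/2$. We have $\delta\le4\ell$, which tends to 0 as $m\to\infty$, and $\delta>0$ by Theorem 1(b). Finally,
$$\log\gamma\ge m\ell\ge\frac{m\Delta}{\sqrt2}\cdot\frac{\sqrt\delta}2=\frac{\pi}{4\sqrt2}\sqrt\delta>\tfrac12\sqrt\delta.$$
This proves Theorem 1(c).

**EXAMPLE 6. An ordinal class that is not a conditioned Choquet class.** On $\{1,2,3,4\}$, let $\mathscr M$ consist of the measures $q_i=1+x_i$, where $0\le x_i\le1$ and $x_i+x_j+x_4\le2$ for $i<j\le3$. As in Example 1, $\mathscr M$ is exact, and $\underline M(g)=\sum g_i$.

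If $f$ is carried by $\{1,2,3\}$, then $\overline M(f)=2\sum f_i$. If $f$ is carried by another triple, then $\overline M(f)$ is $\sum f_i$ plus the two largest values of $f$. These expressions are additive on similarly ordered functions, so the class is ordinal by (7).

Suppose it were a conditioned Choquet class, as in Theorem 2(c). By uniqueness, it would have an exact rescaling $\mathscr M'$ with a 2-alternating upper set function, and with the same upper and lower values as $\mathscr M$ on proper subsets. Then
$$7=\overline M\{1,2,3\}+\underline M\{4\}\le\overline M'(\Theta)\le\overline M\{1,2,4\}+\overline M\{1,3,4\}-\overline M\{1,4\}=6.$$
The additional hypothesis in Theorem 2(c) therefore cannot be dropped.

## 4. Discussion

With a single prior, each hypothesis enters the posterior odds through one number, its integrated likelihood. Under (H), Theorem 1 identifies the classes of priors that keep this feature. It also shows that the numbers involved must be upper and lower integrals over one rescaling of the class. Wasserman and Kadane (1990) characterized, under their closure assumptions, the case in which all the masses can be taken equal to 1.

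Theorem 2 recovers the two classical formulas from the behaviour of extremal priors alone. Wasserman (1992) characterized density ratio neighbourhoods in a different way, by invariance under updating and marginalization. Once the rescaling is available, the passage from additivity on similarly ordered functions to Choquet integrals is the argument of Schmeidler (1986). The device of adjoining a point is familiar from the theory of generalized polymatroids; see Fujishige (1984).

Like the theorem of Wasserman and Kadane, our necessary conditions concern all bounded likelihoods. Within a fixed statistical model, further classes may have exact formulas. We have not tried to optimize the constants 8 and 28.

## References

CAPRIO, M., SALE, Y., HÜLLERMEIER, E. and LEE, I. (2023). A novel Bayes' theorem for upper probabilities. arXiv:2307.06831.

CHRISMAN, L. (1995). Incremental conditioning of lower and upper probabilities. *Internat. J. Approx. Reason.* **13** 1–25.

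DEROBERTIS, L. and HARTIGAN, J. A. (1981). Bayesian inference using intervals of measures. *Ann. Statist.* **9** 235–244.

FUJISHIGE, S. (1984). A note on Frank's generalized polymatroids. *Discrete Appl. Math.* **7** 105–109.

LAVINE, M. (1991). Sensitivity in Bayesian statistics: the prior and the likelihood. *J. Amer. Statist. Assoc.* **86** 396–399.

SCHMEIDLER, D. (1986). Integral representation without additivity. *Proc. Amer. Math. Soc.* **97** 255–261.

WALLEY, P. (1981). Coherent lower (and upper) probabilities. Statistics research report, Univ. Warwick.

WASSERMAN, L. A. (1990). Prior envelopes based on belief functions. *Ann. Statist.* **18** 454–464.

WASSERMAN, L. (1992). Invariance properties of density ratio priors. *Ann. Statist.* **20** 2177–2182.

WASSERMAN, L. A. and KADANE, J. B. (1990). Bayes' theorem for Choquet capacities. *Ann. Statist.* **18** 1328–1339.
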